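# A Short Correctness Proof for Bound Disjunctive Queries with Constraints, and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Greco, Greco, Trubitsyna and Zumpano on the Magic-Set rewriting of disjunctive programs with constraints asserts that every stable model of a program contains, up to auxiliary atoms, a stable model of its rewriting. As printed, the assertion is false: it can fail in two ways when constraints negate derived atoms. This paper gives a short, self-contained proof of a necessary and sufficient condition for it, under the usual convention that negated derived atoms receive bindings but do not pass them on. The proof deletes certain atoms from a stable model, checks that a model remains, and concludes by minimality that nothing was deleted.

For the unchanged rewriting, the assertion follows whenever no constraint negates a derived atom. More generally, it follows when the associated normal program is stratified and every constraint that negates a derived atom also has a positive derived atom. After two small changes to the rewriting, it holds for arbitrary constraints. In all these cases the two models agree on the goal.

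## 1 Introduction

In the guess-and-check style of disjunctive Datalog, positive disjunctive rules generate candidate solutions and constraints discard the unwanted ones. When the goal contains constants, much of this work may be irrelevant to the answer. The Magic-Set technique (Bancilhon et al., 1986; Beeri & Ramakrishnan, 1991) avoids irrelevant work by recording which atoms a top-down evaluation would ask for. It was adapted to positive disjunctive programs in (Greco, 2003), and to programs with constraints in (Greco et al., 2004), here called the *source paper*.

With constraints, the rewritten program $Disj\_Magic(g(t),\mathcal P)$ need not be equivalent to $\mathcal P$. Theorem 1 of the source paper claims one direction, for every query $\langle g(t),\mathcal P\rangle$ and database $D$:

> **(S)** For each stable model $M'$ of $\mathcal P_D$ there is a stable model $M$ of $Disj\_Magic(g(t),\mathcal P)_D$ with $M[\mathcal P_D]\subseteq M'$.

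Here $M[\mathcal P_D]$ is $M$ without its auxiliary atoms. The source paper adds that $M[\mathcal P_D]$ is a *pre-model*, that is, a subset of a stable model, which is immediate from (S).¹ Its Corollary 1 states that the rewriting is bravely complete and cautiously sound.

¹ The printed statement says "model" for $M'$, while its proof and its corollary use stable models. For negation-free constraints the readings are equivalent, since every model contains a stable one. With negation, a program may have models and no pre-model at all.

### 1.1 Contributions

Throughout, magic rules contain no negated derived atoms (Section 2.2). A constraint is called *anchored* if it has a positive derived atom or has no negated derived atom.

- Statement (S) cannot be proved in its printed generality. Examples 2 and 3 refute it, each with a single constraint.
- Theorem 1 determines, for the unchanged rewriting, all the models $M$ that (S) asks for. Thus (S) is proved in exactly the instances in which it is true. Agreement on the goal, which brave completeness requires, comes from the same argument.
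- In particular, (S) holds when no constraint negates a derived atom. It also holds when all constraints are anchored and the normal program $esv(\mathcal P)$ is stratified, as the source paper takes it to be.
- Theorem 2 proves (S), with no condition on the constraints, for a slightly amended rewriting.

The whole proof of Theorem 1 consists of Section 3 and two further steps. No earlier correctness result on Magic Sets is used.

### 1.2 Related Work on the Correctness of Magic Sets

The proof in the source paper rests on the equivalence theorem of (Greco, 2003) and on a product decomposition of stable models into a relevant and an irrelevant part. Neither is needed here, and the equivalence theorem is recovered as Corollary 2.

(Alviano et al., 2012) prove the counterpart of (S) for a different, dynamic rewriting of disjunctive programs with stratified negation. They build a "magic variant" of a stable model as the limit of a sequence, and show that the relevant false atoms, called *killed*, form an unfounded set. (Alviano et al., 2010, Lemma 3.8) give a shorter argument for the case in which all arguments are bound and magic rules contain only magic atoms. That argument already deletes atoms from a stable model to contradict minimality. For non-disjunctive programs with unstratified negation, (Faber et al., 2007) obtain brave completeness and cautious soundness from a notion of module.

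For definite programs, (Drabent, 2012, Appendix B) observes that the atoms which are either not requested or derived by the magic program form a model of the original program. Lemma 3 below combines this observation with the deletion of killed atoms, so both of its ingredients come from earlier work. The simplification lies in making the two deletions at once. A single appeal to minimality then shows that binding propagation misses nothing, that the restricted model is minimal, and that the goal is preserved. No unfounded sets or limit construction are required.

### 1.3 Plan of the Paper

Section 2 fixes the language and the rewriting. Section 3 treats the positive rules. Section 4 treats constraints and contains the counterexamples and the theorems. Section 5 concludes.

## 2 Preliminaries

### 2.1 Disjunctive Datalog

Atoms are function-free, and predicates are either *base* or *derived*. A database $D$ is a finite set of ground base atoms. A program is a pair $\mathcal P=(\mathcal P_R,\mathcal P_C)$ of finite sets. The set $\mathcal P_R$ consists of rules
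$$a_1\vee\dots\vee a_m\leftarrow\Gamma\qquad(m\ge1),$$
where the $a_i$ are derived atoms and $\Gamma$ is a set of atoms. The set $\mathcal P_C$ consists of *constraints*, which have an empty head and may contain negated atoms. A query is a pair $\langle g(t),\mathcal P\rangle$ with $g$ derived. For any program $\Pi$, the notation $\Pi_D$ stands for $\Pi\cup D$. All programs are instantiated over the constants of $\mathcal P$, $D$ and the goal.

The *reduct* $\Pi^I$ is obtained from $ground(\Pi)$ by dropping the rules that negate an atom of $I$ and erasing the other negative literals. A set $I$ is a *stable model* of $\Pi$ if it is a minimal model of $\Pi^I$ (Gelfond & Lifschitz, 1991). The following textbook facts are used.

- Constraints only discard the stable models that violate them. So the stable models of $\mathcal P_D$ are the minimal models of $(\mathcal P_R)_D$ that satisfy $\mathcal P_C$.
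- Every atom of a stable model is *supported*: it occurs in the head of a ground rule whose body is true. So the base atoms of every stable model below are exactly those of $D$.
- A stratified program without disjunction or constraints has exactly one stable model.

The brave answer $Ans_b(\mathcal Q,D)$ to a query $\mathcal Q$ is the set of ground instances of the goal true in some stable model. The cautious answer $Ans_c(\mathcal Q,D)$ is the set of those true in all stable models.

### 2.2 Magic-Set Rewriting

The construction of the source paper is now recalled.

*Definition 1.* The normal program $esv(\mathcal P)$ contains:

1. for each rule $a_1\vee\dots\vee a_m\leftarrow\Gamma$ of $\mathcal P_R$, the rules $a_i\leftarrow\Gamma$ for all $i$, and $a_i\leftarrow a_j,\Gamma$ for all $i\ne j$;
2. for each constraint and each positive derived atom $b$ in it, the rule with head $b$ whose body is the rest of the constraint. □

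Each derived atom $a=p(s)$ has a *copy* $A=P(s)$ over a new predicate. An *adornment* $\alpha$ marks each argument as bound or free. It gives an adorned atom $A^\alpha=P^\alpha(s)$ and a magic atom $magic(A^\alpha)$, which retains only the bound arguments. Copies, adorned atoms and magic atoms are the *auxiliary* atoms.

The adornment $\gamma$ of the goal marks its constants as bound. Starting from $G^\gamma$, for each adorned predicate $P^\alpha$ reached, every rule of $esv(\mathcal P)$ defining $p$ is turned into an *adorned rule*
$$A^\alpha\leftarrow L_1,\dots,L_n .$$
This is done by ordering the body and replacing each derived atom $b$ by some $B^\beta$, whose predicate is then reached as well.

*Definition 2.* The program $Aux$ consists of:

1. the *seed*, which is the fact $magic(G^\gamma(t))$;
2. for each adorned rule, the *modified rule* $A^\alpha\leftarrow magic(A^\alpha),L_1,\dots,L_n$;
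3. for each adorned rule and each $L_i$ of the form $B^\beta$ or $\neg B^\beta$, a *magic rule* $magic(B^\beta)\leftarrow magic(A^\alpha),\Delta$, where $\Delta$ is a selection of base literals and positive adorned atoms from $L_1,\dots,L_{i-1}$;
4. for each adorned predicate, the *collecting rule* $P(X_1,\dots,X_k)\leftarrow P^\alpha(X_1,\dots,X_k)$. □

The results hold for every choice of orders, adornments and selections. The exclusion of negated derived atoms from $\Delta$ is the usual convention (see, e.g., Alviano et al., 2012). It agrees with the source paper, whose generation step removes from magic rules the derived predicates not mutually recursive with the head. In a stratified program these include all negated ones.

*Definition 3.* Let $RV(\mathcal P_R)$ contain the rule $a_1\vee\dots\vee a_m\leftarrow A_1,\dots,A_m,\Gamma$ for each rule $a_1\vee\dots\vee a_m\leftarrow\Gamma$ of $\mathcal P_R$. Then
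$$Disj\_Magic(g(t),\mathcal P)=RV(\mathcal P_R)\cup\mathcal P_C\cup Aux .\qquad\square$$

## 3 Binding Propagation through Positive Rules

In this section $\mathcal P$ may have arbitrary constraints. The letter $K$ always denotes a set consisting of $D$ and some ground auxiliary atoms.

*Definition 4.* A ground derived atom $a$ is

- *called* (in $K$) if $magic(A^\alpha)\in K$ for some $\alpha$;
- *pending* (in $K$) if $magic(A^\alpha)\in K$ and $A^\alpha\notin K$ for some $\alpha$.

The positive program $R_K$ consists of $D$ and of the rules $a_1\vee\dots\vee a_m\leftarrow\Gamma$ of $ground(\mathcal P_R)$ such that $A_1,\dots,A_m\in K$. □

Pending atoms are called, and base atoms are neither. If $K$ is a stable model of $Aux_D$, then support, applied to a collecting rule and then to a modified rule, gives
$$A\in K\ \Longrightarrow\ a\text{ is called}.\tag{1}$$

*Example 1.* Take the goal `p(1)`, the database `{e(1), e(2)}` and the rules

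```
p(X) ∨ q(X) ← e(X).
r(X) ← p(X).
```

In the least model $K$ of $Aux_D$, the called atoms are `p(1)` and `q(1)`, and neither is pending. Besides $D$, the program $R_K$ contains only `p(1) ∨ q(1) ← e(1)`. □

The first lemma says that $Aux$ can be evaluated first. It is an instance of splitting (Lifschitz & Turner, 1994), and is checked directly.

*Lemma 1.* The stable models of $Disj\_Magic(g(t),\mathcal P)_D$ are the sets $K\cup N$ that satisfy the constraints, where $K$ is a stable model of $Aux_D$ and $N$ is a minimal model of $R_K$.

**Proof.** The constraints can be set aside, as they only discard stable models. Write a candidate as $K\cup N$, where $N$ consists of $D$ and derived atoms. A subset $K'\cup N'$ of the same form satisfies the reduct if and only if $K'$ satisfies $(Aux_D)^K$ and $N'$ satisfies $R_{K'}$. Since $R_{K'}\subseteq R_K$, the candidate is a minimal model of the reduct exactly when $K$ is a minimal model of $(Aux_D)^K$ and $N$ is a minimal model of $R_K$. □

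The second lemma says that, when the base literals of a body are true, a call travels along it until a pending atom is met.

*Lemma 2.* Let $K$ satisfy the magic rules. Let $A^\alpha\leftarrow L_1,\dots,L_n$ be a ground adorned rule with $magic(A^\alpha)\in K$, whose base literals are true in $D$. Suppose that $L_i$ is $B^\beta$ or $\neg B^\beta$, and that no positive literal before $L_i$ comes from a pending atom. Then $magic(B^\beta)\in K$.

**Proof.** By induction on $i$, every positive adorned atom before $L_i$ has its magic atom in $K$. It does not come from a pending atom, so it is itself in $K$. Hence the body of the magic rule for $L_i$ is true in $K$. □

The third lemma is the core of the argument.

*Lemma 3.* Let $K$ be a stable model of $Aux_D$. Let $I$ be a model of $(\mathcal P_R)_D$ whose base atoms are those of $D$, and let $N\subseteq I$ be a model of $R_K$. Delete from $I$ all pending atoms, and all called atoms outside $N$. Then the remaining set $J$ is a model of $(\mathcal P_R)_D$.

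**Proof.** Clearly $D\subseteq J$. Let $r:\ a_1\vee\dots\vee a_m\leftarrow\Gamma$ be a rule of $ground(\mathcal P_R)$ with $\Gamma\subseteq J$. Some $a_i$ lies in $I$. If $a_i$ is not called, it lies in $J$ and $r$ is satisfied. So assume that $a_i$ is called. The base atoms of $\Gamma$ are in $D$ and no atom of $\Gamma$ is pending, so Lemma 2 can be applied twice.

First apply it, for $j\ne i$, to the atom $a_j$ in the adorned version of $a_i\leftarrow a_j,\Gamma$. It follows that every $a_j$ is called.

Next take any $j$ and any $\alpha$ with $magic(A_j^\alpha)\in K$, and apply it to the version of $a_j\leftarrow\Gamma$ with head $A_j^\alpha$. Each adorned body atom has its magic atom in $K$, and hence belongs to $K$. The modified rule gives $A_j^\alpha\in K$, and the collecting rule gives $A_j\in K$.

Thus no $a_j$ is pending, $r$ belongs to $R_K$, and all derived atoms of $\Gamma$ are called. These atoms were not deleted, so $\Gamma\subseteq N$. As $N$ satisfies $r$, it contains some $a_j$. This atom is in $N\subseteq I$ and is not pending, so it is in $J$. □

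## 4 Binding Propagation through Constraints

Two examples show what can go wrong with (S). Each has only one constraint. Both therefore meet the assumption of the source paper that no predicate occurs with opposite signs in two different constraints.

*Example 2.* Take the goal `p(1)`, the database `{e(1), e(2)}` and the program

```
p(X) ← e(X).
← e(X), ¬p(X).
```

The database together with `p(1)` and `p(2)` is a stable model. The constraint is not anchored and contributes no rule to $esv(\mathcal P)$, so only `p(1)` is called. The rewritten program cannot derive `p(2)`, but it retains the constraint. It therefore has no stable model. □

The same defect affects the rules and strong constraints of MIN_COLORING in Section 5.2 of the source paper, where the goal never calls the predicate `colored`.

*Example 3.* Take the goal `p(1)`, the database `{f(1)}` and the program

```
p(X) ← e(X).
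q(X) ← p(X).
← f(X), p(X), ¬q(X).
```

The database itself is a stable model. The constraint is anchored, but it contributes the rule `p(X) ← f(X), ¬q(X)`. So $esv(\mathcal P)$ is not stratified, contrary to what the source paper infers from its assumption. The magic atoms of `p(1)` and `q(1)` are both derived, and the modified rules reduce to
$$P^b(1)\leftarrow\neg Q^b(1),\qquad Q^b(1)\leftarrow P^b(1).$$
Hence $Aux_D$ has no stable model, and by Lemma 1 neither has the rewritten program. □

### 4.1 Model Correspondence Results

These are the only two obstacles. For a stable model $M'$ of $\mathcal P_D$, put
$$M'_K=D\cup\{a\in M' : a\text{ is called in }K\}.$$

*Theorem 1.* Let $\langle g(t),\mathcal P\rangle$ be a query, rewritten as in Section 2.2, let $D$ be a database, and let $M'$ be a stable model of $\mathcal P_D$. The stable models $M$ of $Disj\_Magic(g(t),\mathcal P)_D$ with $M[\mathcal P_D]\subseteq M'$ are exactly the sets $K\cup M'_K$ such that

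- $K$ is a stable model of $Aux_D$, and
- $M'_K$ satisfies the constraints that are not anchored.

Each of these models contains the same instances of $g(t)$ as $M'$.

**Proof.** Fix a stable model $K$ of $Aux_D$.

*Step 1: no atom of $M'$ is pending, and $M'_K$ is the unique minimal model of $R_K$ contained in $M'$.*

Since $R_K\subseteq ground((\mathcal P_R)_D)$, the set $M'$ satisfies $R_K$ and so contains a minimal model of it. Let $N$ be any such model, and apply Lemma 3 with $I=M'$. As $M'$ is a minimal model of $(\mathcal P_R)_D$, nothing is deleted. So no atom of $M'$ is pending, and $M'_K\subseteq N$. Conversely, every derived atom of $N$ occurs in a head of $R_K$, and is therefore called by (1). Hence $N=M'_K$.

*Step 2: $M'_K$ satisfies every anchored constraint.*

Suppose that $M'_K$ makes the body of a ground instance true. Since $M'$ does not, the instance negates a derived atom $c\in M'\setminus M'_K$. This atom is not called. The constraint is anchored, so the instance also has a positive derived atom $b$, which lies in $M'_K$ and is thus called. Consider the ground rule of $esv(\mathcal P)$ with head $b$ whose body is the rest of the instance. Its base literals are true in $D$, and by Step 1 none of its positive atoms is pending. By Lemma 2, $c$ is called, which is a contradiction.

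Lemma 1 and the two steps give the stated description. Finally, the seed calls every ground instance of $g(t)$, so $M'_K$ and $M'$ contain the same ones. □

The convention on magic rules matters only in Step 2, because Lemma 3 applies Lemma 2 to negation-free rules. Without the convention, Theorem 1 remains true if $M'_K$ is required to satisfy all constraints.

*Corollary 1.* Suppose that all constraints are anchored and that $Aux_D$ has a stable model. Then (S) holds. Moreover, for $\mathcal Q=\langle g(t),\mathcal P\rangle$ and the rewritten query $\mathcal Q'$,
$$Ans_b(\mathcal Q,D)\subseteq Ans_b(\mathcal Q',D),\qquad Ans_c(\mathcal Q',D)\subseteq Ans_c(\mathcal Q,D).\tag{2}$$
Both hypotheses are satisfied whenever no constraint negates a derived atom.

**Proof.** For each $M'$, Theorem 1 supplies a model $M$ as in (S) that agrees with $M'$ on the goal. So a goal instance that is true (respectively, false) in some $M'$ is true (respectively, false) in some $M$. This gives (2). If no constraint negates a derived atom, then all constraints are anchored, and $Aux_D$ is stratified because it negates only base atoms. □

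The inclusions can be strict even when $\mathcal P_D$ has a stable model. If `← r(X)` is added to Example 1, then `p(1)` is a brave answer to the rewritten query only. Without constraints, equality holds.

*Corollary 2 (Greco, 2003).* If $\mathcal P_C=\emptyset$, both inclusions in (2) are equalities.

**Proof.** Let $K\cup N$ be a stable model of the rewritten program, as in Lemma 1. Apply Lemma 3 with $I$ consisting of $D$ and all ground derived atoms, and choose a minimal model $M'\subseteq J$ of $\mathcal P_D$. Then $M'_K\subseteq N$. By Step 1, $M'_K$ satisfies $R_K$, so $M'_K=N$. Hence $K\cup N$ agrees with $M'$ on the goal, which gives the reverse inclusions. □

### 4.2 The Stratified Case

The Magic-Set rewriting may destroy stratification, but it does not destroy the existence of a stable model. A fact of this kind is known for the rewriting of (Alviano et al., 2012). A proof for $Aux$ is included so that Corollary 1 can be applied under the hypothesis intended in the source paper.

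*Proposition 1.* If $esv(\mathcal P)$ is stratified, then $Aux_D$ has a stable model. If, in addition, all constraints are anchored, then (S) and (2) hold.

**Proof.** Let $T$ be the stable model of $esv(\mathcal P)_D$. Let $U$ consist of $D$, all ground magic atoms, and all copies and adorned versions of the derived atoms of $T$. Then $U$ is a model of $Aux_D$, so the least model $K$ of $(Aux_D)^U$ is contained in $U$. The seed, the magic rules and the collecting rules negate at most base atoms, so $K$ satisfies them.

No atom of $T$ is pending in $K$. To see this, take a rule of $(esv(\mathcal P)_D)^T$ with derived head $a$, whose body consists of non-pending atoms of $T$. If $magic(A^\alpha)\in K$, then Lemma 2 shows that the positive body of the corresponding modified rule lies in $K$. That rule survives in the reduct by $U$, so $A^\alpha\in K$. Thus the non-pending atoms of $T$ form a model of $(esv(\mathcal P)_D)^T$, and by minimality they exhaust $T$.

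Now take a ground modified rule whose body is true in $K$. For each literal $\neg C^\beta$ in it, the corresponding magic rule gives $magic(C^\beta)\in K$. So $c$ is pending, whence $c\notin T$ and $C^\beta\notin U$. The rule therefore survives in the reduct by $U$, and its head is in $K$.

Hence $K$ is a model of $Aux_D$, and so of $(Aux_D)^K$. This reduct includes $(Aux_D)^U$, because $K\subseteq U$. So $K$ is its least model, and $K$ is stable. The second claim follows from Corollary 1. □

### 4.3 Arbitrary Constraints

Each of the two obstacles is removed by a local change.

*Definition 5.* The program $Disj\_Magic^+(g(t),\mathcal P)$ is obtained from $Disj\_Magic(g(t),\mathcal P)$ by

1. erasing the negated adorned atoms from the modified rules, and
2. adding to the body of each constraint that is not anchored the copy $C$ of every derived atom $c$ that it negates. □

For instance, the constraint of Example 2 becomes `← e(X), P(X), ¬p(X)`. If no constraint negates a derived atom, the rewriting is unchanged.

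*Theorem 2.* For every query $\langle g(t),\mathcal P\rangle$, database $D$ and stable model $M'$ of $\mathcal P_D$, there is a stable model $M$ of $Disj\_Magic^+(g(t),\mathcal P)_D$ such that $M[\mathcal P_D]\subseteq M'$ and $M$ contains the same instances of $g(t)$ as $M'$. Consequently, (2) always holds for this rewriting.

**Proof.** The amended $Aux_D$ negates only base atoms, so it has a stable model $K$. The seed, the magic rules, the collecting rules and the modified rules coming from $\mathcal P_R$ are unchanged, and every modified rule keeps its magic atom. So (1), Lemmas 1–3 and Steps 1 and 2 apply as they stand.

It remains to check that $M=K\cup M'_K$ satisfies the amended constraints. Suppose that the body of a ground instance is true in $M$. Each derived atom $c$ that it negates has $C\in K$, so it is called by (1). Since $c\notin M'_K$, it follows that $c\notin M'$. All other literals of the original constraint are base literals. So $M'$ violates the original constraint, which is a contradiction. □

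## 5 Conclusions

The correspondence between the stable models of a disjunctive program and those of its Magic-Set rewriting has been reduced to one deletion lemma. For the rewriting of Section 2.2, statement (S) can fail only because the auxiliary program has no stable model, or because a constraint that is not anchored negates an atom that is never called. Both failures occur, and Definition 5 removes both. Weak constraints and the *Magic_Total* algorithm of the source paper have not been considered.
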